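\documentclass[runningheads]{llncs}
\usepackage{amsmath, amssymb, enumitem, mathtools}
\usepackage[bookmarks, bookmarksnumbered, linktocpage, urlcolor = cyan]{hyperref}

\begin{document}

\title{On the Turnover of the One-Hop Transfer Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
The transfer algorithm~\cite{jiang} routes a swap through $N$ AMMs by repeatedly moving part of the input from one pool to another. Its rounds are counted in \cite{rate}, but the total amount that it moves appears not to have been studied. We prove that, started from the best pool, it moves in the worst case $\frac12\log_2N+\frac12\log_2\log_2(2\min\{N,\kappa\})+\mathcal{O}(1)$ times the input, where $\kappa$ is the liquidity heterogeneity. If its halving rule is replaced by exact price equalization, the worst case grows to $\Omega(\min\{N,\sqrt\kappa\})$.
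\end{abstract}

\section{Introduction}
Splitting a swap among Automated Market Makers (AMMs) is a convex optimization problem \cite{angeris-routing,diamandis-routing}, and Xi and Moallemi \cite{xi-moallemi} measured how far real trades are from its optimum. The transfer algorithm of Jiang et al.~\cite{jiang} solves the one-hop case on-chain. It moves allocation from the most expensive pool to the cheapest one, halving the amount until the two prices do not cross. Jiang and Wen \cite{rate} bounded the number of rounds by $\mathcal{O}(N\kappa\log\frac1\varepsilon)$, for $N$ pools, liquidity heterogeneity $\kappa$ and tolerance $\varepsilon$.

However, a round count treats large and small transfers alike, and \cite{rate} ends by noting that large amounts have a cost of their own, through tick crossings. A receiver can be overfilled and later pass the same tokens on. So how many times is an average token moved? We call this number the \textit{turnover}. In this paper, we prove that its worst-case value is
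\begin{equation*}
    \frac12\log_2\frac NM+\frac12\log_2\log_2\left(2\min\left\{\frac NM,\kappa\right\}\right)+\mathcal{O}(1)
\end{equation*}
when the algorithm is initialized greedily with $M\leq N$ portions. The upper bound holds for every $\varepsilon$. Identical pools produce the first term. The second appears because tokens that have settled in a pool let later tokens pass through it in larger pieces.

We also show that the halving rule is responsible for this bound. If each round equalizes the two prices exactly, the turnover can be of order $\min\{N,\sqrt\kappa\}$.

The turnover is half the $\ell_1$ length of the trajectory, so the closest work outside routing concerns path lengths of descent methods \cite{manselli,gupta}. Gupta et al.~\cite{gupta} bound the Euclidean length of gradient descent by $\mathcal{O}(\sqrt\kappa)$ times the initial distance for strongly convex functions, and by $\mathcal{O}(\sqrt N)$ times it for separable ones. They also derive length bounds from linear convergence. Applied to the rate of \cite{rate}, that method gives a bound polynomial in $N$ and $\kappa$. Our proof borrows two ideas. The nested price intervals are from \cite{rate,continuation}. Entropy and dyadic splitting are standard tools for pairwise averaging \cite{aldous,chatterjee}, which corresponds to identical pools.

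Section \ref{sec:background} recalls the algorithm and defines the turnover. Section \ref{sec:main-result} proves the matching bounds. Section \ref{sec:comparison} compares halving with exact equalization, and Section \ref{sec:discussion} discusses consequences and open questions.

\section{Background} \label{sec:background}
We follow the notation of \cite{rate} and choose the unit so that the input is $1$. Logarithms are in base $2$, and $\log^+t\coloneqq\log\max\{1,t\}$.

Pool $i$ has a \textit{trading function} $E_i$ with $E_i'>0$ and
\begin{equation*}
    \mu(x'-x)\leq E_i'(x)-E_i'(x')\leq L(x'-x),\qquad 0\leq x<x'\leq1,
\end{equation*}
where $\mu>0$. The \textit{liquidity heterogeneity} is $\kappa\coloneqq L/\mu$. The problem
\begin{equation*}
    \text{maximize}\quad\sum_{i=1}^NE_i(x_i)\qquad\text{subject to}\quad x_i\geq0,\quad\sum_{i=1}^Nx_i=1
\end{equation*}
has a unique solution $\mathbf{x}^*$. There is a $\lambda^*$ such that $E_i'(x_i^*)\leq\lambda^*$ for all $i$, with equality when $x_i^*>0$.

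The \textit{price} of pool $i$ is $P_i\coloneqq1/E_i'$. The \textit{greedy initialization} \cite{continuation} cuts the input into $M$ equal portions and gives each to a pool of currently lowest price. For $M=1$, the pool with the best initial price gets everything.

In each round, the \textit{donor} $D$ is a pool of highest price among those with $x_i>0$, and the \textit{receiver} $R$ is a pool of lowest price. The algorithm stops if $\frac{P_D-P_R}{P_D}<\varepsilon$. Otherwise it moves an amount $\delta\in(0,x_D]$ from $D$ to $R$. The amount must be \textit{legitimate}:
\begin{equation} \label{eqn:legitimacy}
    P_R(x_R+\delta)\leq P_D(x_D-\delta).
\end{equation}
The \textit{halving rule} takes the first legitimate amount among $\frac{x_D}2,\frac{x_D}4,\ldots$

\begin{definition}[Turnover]
    The turnover of a run is $V\coloneqq\sum_k\delta_k$, where $\delta_k$ is the amount moved in round $k$. We denote by $\mathcal{V}(N,M,\kappa)$ the supremum of $V$ under the halving rule and the greedy initialization with $M$ portions, taken over all families of $N$ pools of heterogeneity at most $\kappa$, all $\varepsilon>0$ and all ways of breaking ties.
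\end{definition}
Moving straight to $\mathbf{x}^*$ would have turnover at most $1$.

It is convenient to compare pools by their \textit{levels} $Q_i\coloneqq c-E_i'$, for a common constant $c$. Levels are ordered in the same way as prices. Conversely, functions $Q_i$ with derivatives in $[\mu,L]$ define trading functions once $c$ is large enough. In our examples we give only the levels, and we take $\varepsilon$ so small that the run does not stop during the rounds described.

We will prescribe levels at finitely many points. If the slopes between consecutive points lie in $[1,B]$, then there is a smooth $Q$ on $[0,\infty)$ through these points with
\begin{equation} \label{eqn:interpolation}
    1\leq Q'\leq2B.
\end{equation}
Indeed, let $Q'$ be $1$ plus, on each gap, a smooth bump whose maximum is at most twice its mean.

\section{Main result} \label{sec:main-result}
We begin with the upper bound, for which it suffices to consider finitely many rounds. Take $c=\lambda^*$, so that $Q_i(x_i^*)\geq0$ with equality when $x_i^*>0$. Round $k\geq0$ leads from $\mathbf{x}^{(k)}$ to $\mathbf{x}^{(k+1)}$. Denote by
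\begin{equation*}
    y_i\coloneqq\max\{x_i-x_i^*,0\}\qquad\text{and}\qquad a_i\coloneqq\max_ky_i^{(k)}
\end{equation*}
the \textit{excess} and the \textit{peak} of pool $i$. A round is \textit{plain} if $\delta\leq y_D$ and \textit{crossing} otherwise. Let $W_i$ be the total amount donated by pool $i$ in plain rounds, and let $W\coloneqq\sum_iW_i$.

The first two lemmas hold for any rule that chooses legitimate amounts.
\begin{lemma}[Excess lemma] \label{lemma:excess}
    \begin{enumerate}[label=(\roman*)]
        \item In every round, $x_D>x_D^*>0$ and $x_R<x_R^*$. After a crossing round, both pools have zero excess.
        \item The largest excess is at most $1/M$ and never increases.
        \item In every round, $y_D\geq\frac1\kappa\max_iy_i$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Before a portion is placed, and before a round is executed, some pool has $x_j<x_j^*$ and hence a negative level. So the cheapest pool has a negative level, and holds less than its optimal allocation. It follows that the initial excesses are at most $1/M$, and that only pools with $x_i^*>0$ ever hold anything.

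    Before a round, some pool also has $x_i>x_i^*$ and hence a positive level. So $Q_D>0$ and $x_D>x_D^*$. After a crossing round the donor's level is negative, and by Eqn \eqref{eqn:legitimacy} so is the receiver's. This proves (i).

    After a plain round the receiver's excess is at most $\delta\leq y_D$, which proves (ii). Finally, $\mu y_i\leq Q_i\leq Q_D\leq Ly_D$ whenever $y_i>0$, which proves (iii).
\end{proof}

Next, we show that a pool never gives up progress made on either side of its optimal allocation.
\begin{lemma}[No-return lemma] \label{lemma:no-return}
    \begin{enumerate}[label=(\roman*)]
        \item The first positive excess of pool $i$, if there is one, equals $a_i$.
        \item The intervals $(y_i-\delta,y_i)$ of the plain rounds with donor $i$ are disjoint. In particular, $W_i\leq a_i$.
        \item $V\leq W+1$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    By Eqn \eqref{eqn:legitimacy}, the two new prices lie between the two old ones. So the highest price of a nonempty pool never increases, and the lowest price never decreases. Hence a pool that donates at allocation $u$ never holds more than $u$ afterwards, and a pool that receives at allocation $u$ never holds less.

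    A pool with $x_i\geq x_i^*$ is not a receiver, so its next change, if any, is a donation. Therefore it never holds more than it does now. Symmetrically, a pool with $x_i\leq x_i^*$ never holds less than it does now.

    The first statement gives (i), and applied after a plain round it gives (ii). Apply the second after a crossing round. The intervals $(x_i,x_i+\delta)$ of the crossing rounds with receiver $i$ are then disjoint subsets of $(0,x_i^*)$. So crossing rounds move at most $\sum_ix_i^*=1$ in total.
\end{proof}

From now on we use that $\delta\leq x_D/2$. Put $s\coloneqq\frac1{2N}$ and define
\begin{equation*}
    \varphi(t)\coloneqq t\log^+\frac ts,\qquad\Phi\coloneqq\sum_i\varphi(y_i),\qquad\ell_k\coloneqq\log^+\frac{y_D^{(k)}}{4s}.
\end{equation*}
Let $z_k\geq0$ be the decrease of the total excess $\sum_iy_i$ in round $k$. Sums with $x_i^*$ in a denominator run over the pools with $x_i^*>0$.

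We show that each unit moved costs two units of $\Phi$, up to an error caused by the tokens that stay in the donor.
\begin{lemma}[Entropy estimate] \label{lemma:entropy}
    Fix $k_0\geq0$, and let $W'_i$ and $W'$ be the parts of $W_i$ and $W$ due to the rounds $k\geq k_0$. Then
    \begin{equation*}
        2W'+\sum_{k\geq k_0}z_k\ell_k\leq\Phi^{(k_0)}+3+\sum_ix_i^*\log\left(1+\frac{W_i'}{x_i^*}\right).
    \end{equation*}
\end{lemma}
\begin{proof}
    Let $w(t)\coloneqq\max\{2,\log\frac{et}s\}$. This function is non-decreasing, and $t\log\frac ts$ is an antiderivative of $\log\frac{et}s$.

    Consider a plain round, drop the index $k$, and let $I\coloneqq\int_{x_D-\delta}^{x_D}w(t)\,dt$. Since $x_D\geq2\delta$,
    \begin{equation*}
        I\geq\int_\delta^{2\delta}w(t)\,dt\geq\max\left\{2\delta,\,2\delta+\delta\log\frac\delta s\right\}=2\delta+\varphi(\delta).
    \end{equation*}
    Comparing with the mean of $w$ over $(0,x_D)$,
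    \begin{equation*}
        I\geq\frac\delta{x_D}\int_0^{x_D}w(t)\,dt\geq\delta\max\left\{2,\log\frac{x_D}s\right\}\geq2\delta+\delta\ell.
    \end{equation*}
    The receiver's excess goes from $0$ to $\delta-z$, so $z\leq\delta$. Average the two bounds with weights $1-z/\delta$ and $z/\delta$. As $(1-z/\delta)\varphi(\delta)\geq\varphi(\delta-z)$, we get
    \begin{equation*}
        I\geq2\delta+\varphi(\delta-z)+z\ell.
    \end{equation*}
    The decrease of $\Phi$ in this round is $\varphi(y_D)-\varphi(y_D-\delta)-\varphi(\delta-z)$. Hence
    \begin{equation} \label{eqn:one-round}
        2\delta+z\ell\leq\Phi^{(k)}-\Phi^{(k+1)}+\int_{y_D-\delta}^{y_D}\left[w(t+x_D^*)-\varphi'(t)\right]dt.
    \end{equation}
    In a crossing round $z=y_D$, so
    \begin{equation} \label{eqn:crossing-round}
        z\ell\leq\varphi(y_D)=\Phi^{(k)}-\Phi^{(k+1)}.
    \end{equation}

    It remains to sum the integrals. We have $w(t+x_i^*)\leq w(t)+\log(1+x_i^*/t)$. The function $w-\varphi'$ equals $2$ on $(0,s)$, lies in $[0,1]$ on $(s,2s)$ and vanishes beyond $2s$. By Lemma \ref{lemma:no-return}, the intervals of integration with donor $i$ are disjoint, and their total length is $W_i'$. Since $\log(1+x_i^*/t)$ decreases in $t$, they contribute at most
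    \begin{equation*}
        3s+\int_0^{W_i'}\log\left(1+\frac{x_i^*}t\right)dt\leq3s+x_i^*\log\left(1+\frac{W_i'}{x_i^*}\right)+x_i^*\log e.
    \end{equation*}
    Sum Eqns \eqref{eqn:one-round} and \eqref{eqn:crossing-round} over $k\geq k_0$, and use $\Phi\geq0$ and $3Ns+\log e<3$.
\end{proof}

This already gives a bound that does not involve $\kappa$.
\begin{lemma}[Tail bound] \label{lemma:tail}
    Suppose that all excesses at time $k_0$ are at most $2^Hs$, where $H\geq0$. Then
    \begin{equation*}
        W'\leq H+4\qquad\text{and}\qquad2W'\leq H+3+\log(H+5).
    \end{equation*}
\end{lemma}
\begin{proof}
    The total excess is at most $1$, so $\Phi^{(k_0)}\leq H$. By Lemma \ref{lemma:entropy} and Jensen's inequality with weights $x_i^*$,
    \begin{equation*}
        2W'\leq H+3+\log(1+W').
    \end{equation*}
    The first claim follows from $\log(1+W')\leq1+W'$. Substituting it back gives the second.
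\end{proof}

We then bring in $\kappa$. The error in Lemma \ref{lemma:entropy} is large only if many tokens settle while large excesses remain. For small $\kappa$, the terms $z_k\ell_k$ charge for this.
\begin{lemma}[Heterogeneity bound] \label{lemma:heterogeneity}
    Let $M\leq N$ and $H\coloneqq\log\frac{2N}M$. Then
    \begin{equation*}
        2W\leq H+3+\log(4\log\kappa+17).
    \end{equation*}
\end{lemma}
\begin{proof}
    Put $\tau\coloneqq4\kappa s$ and $Z\coloneqq1-\sum_iy_i^{(0)}$. Fix $u>0$ such that $A\coloneqq\{i:a_i>u\}$ is nonempty. Let $k$ be the first time by which every pool of $A$ has had a positive excess. By Lemma \ref{lemma:no-return}(i), some excess is larger than $u$ at time $k$. So $\kappa y_D^{(j)}>u$ for all $j<k$ by Lemma \ref{lemma:excess}.

    A donation starts above $x_i^*$ and removes at most half of the allocation. Hence $x_i^{(k)}\geq x_i^*/2$ for $i\in A$, and
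    \begin{equation*}
        \frac12\sum_{i:\,a_i>u}x_i^*\leq\sum_i\min\left\{x_i^{(k)},x_i^*\right\}=Z+\sum_{j<k}z_j\leq Z+\sum_{j:\,\kappa y_D^{(j)}>u}z_j.
    \end{equation*}
    The outer inequality also holds when $A$ is empty. Integrate it with respect to $\log u$ over the possibly empty range $\tau<u<1/M$. Since $a_i\leq1/M=2^Hs$,
    \begin{equation} \label{eqn:peaks}
        \sum_ix_i^*\log\frac1{\omega_i}\leq ZH+\sum_jz_j\ell_j,\qquad\text{where}\quad\omega_i\coloneqq\max\left\{1,\frac{a_i}\tau\right\}^{-1/2}.
    \end{equation}
    We have $\Phi^{(0)}\leq(1-Z)H$ and $\omega_i\leq1$. By Lemma \ref{lemma:entropy}, Eqn \eqref{eqn:peaks} and Jensen's inequality,
    \begin{equation} \label{eqn:weighted}
        \begin{split}
            2W&\leq H+3+\sum_ix_i^*\log\left(\omega_i+\frac{\omega_iW_i}{x_i^*}\right)\\
            &\leq H+3+\log\left(1+\sum_i\omega_iW_i\right).
        \end{split}
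    \end{equation}

    Let $j\geq0$ be an integer. When a pool with $a_i\leq4^j\tau$ donates, all excesses are at most $4^{j+1}\kappa^2s$ by Lemma \ref{lemma:excess}(iii). Lemma \ref{lemma:tail}, applied from the first such round, gives
    \begin{equation*}
        \sum_{i:\,a_i\leq4^j\tau}W_i\leq2\log\kappa+2j+6.
    \end{equation*}
    Moreover, $\omega_i$ is at most the sum of $2^{-j}$ over the $j\geq0$ with $a_i\leq4^j\tau$. Therefore
    \begin{equation*}
        \sum_i\omega_iW_i\leq\sum_{j\geq0}2^{-j}(2\log\kappa+2j+6)=4\log\kappa+16,
    \end{equation*}
    and Eqn \eqref{eqn:weighted} finishes the proof.
\end{proof}

We turn to the lower bound. A \textit{schedule} is a sequence of transfers $(D_k,R_k,\delta_k)$, $k=1,\ldots,T$, that starts with the whole input in one pool, the \textit{root}. The \textit{base} of a pool is its allocation just before its last receipt, and the root has base $0$. For $\Delta>0$, a schedule is \textit{$\Delta$-admissible} if the following hold.
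\begin{enumerate}[label=(S\arabic*), leftmargin=*]
    \item The root never receives, and no pool receives after it has donated.
    \item Every $\delta_k$ is at least $\Delta$, and every pool that donates ends with at least its base plus $\Delta$.
    \item Either $\delta_k=x_{D_k}/2$, or $\delta_k=2^{-j}x_{D_k}$ for an integer $j\geq2$ and $R_k$ takes part in no other transfer.
    \item If the next transfer of $R_k$ is a donation, then $D_k$ donates again before it.
\end{enumerate}

We show that every such schedule is a run of the algorithm.
\begin{lemma}[Realization lemma] \label{lemma:realization}
    For every $\Delta$-admissible schedule of length $T$, there are smooth levels on $[0,\infty)$ of heterogeneity at most $4(T+1)/\Delta$ with the following properties. The root has strictly the lowest initial price. The first $T$ rounds of the transfer algorithm with $M=1$ are the schedule, and in each of them the donor and the receiver are unique.
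\end{lemma}
\begin{proof}
    Put $t_k\coloneqq T+1-k$. At their allocations just before transfer $k$, give $D_k$ the level $t_k$ and $R_k$ the level $-t_k$. Give every pool the level $0$ at its final allocation, and the root the level $-(T+1)$ at allocation $0$. In the second case of (S3), also give $R_k$ the level $T+1$ at allocation $2\delta_k$.

    For a fixed pool, list the allocations before its receipts in chronological order, then its final allocation, then the allocations before its donations in reverse order. Put the extra point of the root first, and the extra point from (S3) last. By (S1) and (S2), the allocations increase along this list by steps of at least $\Delta$, and they lie in $[0,1]$. The levels are strictly increasing integers in $[-T-1,T+1]$. So the slopes lie in $[1,2(T+1)/\Delta]$, and Eqn \eqref{eqn:interpolation} provides the functions.

    Before transfer $k$, a pool has level $\pm t_{k'}$ if its next transfer is $k'\geq k$, and level $0$ if it has none. So $D_k$ is the unique donor and $R_k$ the unique receiver. After the transfer, the level of $D_k$ is non-negative. The level of $R_k$ is non-positive unless its next transfer is a donation, and in that case it is below the level of $D_k$ by (S4). Hence $\delta_k$ is legitimate.

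    If $\delta_k=x_{D_k}/2$, it is the first amount tried. Otherwise every earlier trial is at least $2\delta_k$. Such a trial lifts $R_k$ to level at least $T+1$ and is rejected.
\end{proof}

The next schedule uses the tokens that have finished moving as bases for those that have not.
\begin{lemma}[Recycling lemma] \label{lemma:recycling}
    For every integer $m\geq128$, there is a $2^{1-2m}$-admissible schedule on at most $2^m$ pools, of length at most $2^{3m-1}$, with
    \begin{equation*}
        V\geq\frac{m+\log m}2-69.
    \end{equation*}
\end{lemma}
\begin{proof}
    Put
    \begin{equation*}
        g\coloneqq\lfloor\log m\rfloor-4,\quad\beta\coloneqq2^{-g},\quad q\coloneqq2^{1-m},\quad\sigma\coloneqq\frac q{\beta^2},\quad\Delta\coloneqq\frac{q^2}2.
    \end{equation*}
    Then $\frac{16}m\leq\beta<\frac{32}m$ and $2q\leq\sigma<\beta\leq\frac18$.

    \smallskip\noindent\textit{Step 1: the schedule.}
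    The root is pool $1$. For $t=0,\ldots,g-1$ and $i=1,\ldots,2^t$ in order, pool $i$ gives half of its allocation to pool $i+2^t$. This moves $g/2$ in total and leaves $2^g$ \textit{seeds}, each holding $\beta$.

    We treat the seeds in order. For each seed we run one \textit{batch}: we unload the seed, and then unload the pools that have received a packet, one at a time, until none is waiting. To \textit{unload} a pool means the following.
    \begin{enumerate}[label=(\alph*)]
        \item It sends \textit{packets}. Each packet is half of its current allocation and goes to a new pool. A primed pool (defined below) sends exactly $g$ packets. Any other pool sends packets as long as it holds at least $2q$.
        \item It makes a \textit{closing transfer} to a new pool that is never used again. The amount is the unique $2^{-j}x\in(q^2/2,q^2]$, where $x$ is its allocation.
        \item If it is not primed, it joins a set of pools called the \textit{stock}.
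    \end{enumerate}
    Suppose that a packet of size $c$ is about to be sent to a new pool $R$. If $c\geq\sigma$ and the stock holds at least $2\beta c$ in total, we first \textit{prime} $R$: a currently richest pool of the stock gives half of its allocation to $R$, and this is repeated until $R$ holds more than $\beta c-q$.

    \smallskip\noindent\textit{Step 2: sizes and admissibility.}
    For an unloaded pool $i$, let $b_i$ be its base and $c_i$ the packet it received, with $c_i=\beta$ for a seed. Let $p_i\coloneqq b_i+c_i$, let $r_i$ be its allocation after (a), and let $\rho_i\coloneqq r_i-b_i$. We verify along the construction that all packets are at least $q$.

    An unprimed pool with $c_i\geq q$ has
    \begin{equation} \label{eqn:unprimed}
        b_i=0,\qquad q\leq\rho_i=r_i<2q.
    \end{equation}
    So priming transfers are smaller than $q$. As $q\leq\beta^2c_i$, a primed pool has $\beta(1-\beta)c_i<b_i<\beta c_i$. It also has $r_i=\beta p_i$, so $\rho_i=\beta c_i-(1-\beta)b_i$ lies between $\beta^2c_i$ and $2\beta^2c_i$. Hence, for a primed pool,
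    \begin{equation} \label{eqn:primed}
        b_i\geq\frac{\beta c_i}2,\qquad q\leq\rho_i\leq4\beta b_i.
    \end{equation}
    In both cases the packets sent are at least $r_i\geq q$. If $i$ sends a packet to $j$, then $p_j\leq(1+\beta)p_i/2$, so $p_i\leq\beta$ for all $i$.

    The packets sent by $i$ add up to $c_i-\rho_i$. So the $\rho_i$ of a batch add up to at most $\beta$ at all times, and to exactly $\beta$ at its end. Thus at most $1/q$ pools are ever unloaded. With the receivers of closing transfers, at most $2/q=2^m$ pools are used.

    During priming the stock holds at least $\beta c\geq q$, so its richest pool holds at least $q^2$. That pool gives at least $\Delta$ and keeps at least $\Delta$. In particular, priming ends. A closing transfer exceeds $\Delta$ and leaves at least $b_i+q-q^2\geq b_i+\Delta$. This proves (S2), while (S1) and (S3) hold by construction.

    For (S4), pool $i$ acts again before pool $i+2^t$ while the seeds are formed and treated. The sender of a packet makes its closing transfer before the receiver is unloaded. After a priming transfer, the receiver's next transfer is a receipt. Finally, by (S1) each pool receives at most $1$ in total, so $T\leq2^m/\Delta=2^{3m-1}$.

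    \smallskip\noindent\textit{Step 3: the amount sent in packets.}
    Let $f(t)\coloneqq t\log\frac t\beta$. Since $f(2c)=2f(c)+2c$,
    \begin{equation*}
        f(p_i)=f(r_i)+\sum_{\text{packets }c\text{ sent by }i}\left[f(c)+2c\right].
    \end{equation*}
    Let $S$ be a set of unloaded pools of one batch that contains the seed and, with each other pool, the sender of its packet. Let $\partial S$ be the set of pools outside $S$ whose packet came from $S$. Let $U(S)$ be the total size of the packets sent by $S$. Sum over $S$ and use $f(\beta)=0$:
    \begin{equation} \label{eqn:identity}
        2U(S)=\sum_{i\in S}\left[f(p_i)-f(c_i)-f(r_i)\right]+\sum_{i\in\partial S}c_i\log\frac\beta{c_i}.
    \end{equation}
    We also have $\sum_{i\in S}\rho_i+\sum_{i\in\partial S}c_i=\beta$.

    For an unprimed pool, the bracket equals $\rho_i\log\frac\beta{\rho_i}$. For a primed pool, $f(p_i)-f(c_i)\geq b_i\log\frac{p_i}\beta$ and $f(r_i)=r_i\log\frac{p_i}\beta-gr_i$. Hence
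    \begin{equation} \label{eqn:gain}
        f(p_i)-f(c_i)-f(r_i)\geq gr_i+\rho_i\log\frac\beta{p_i}\geq gb_i.
    \end{equation}

    \smallskip\noindent\textit{Step 4: the stock holds at most $2\beta$ after every batch.}
    A batch adds at most $\beta$ to the stock. If it sends some packet $c\geq\sigma$ without priming, then the stock holds less than $2\beta c\leq\beta$ at that moment, and the claim follows.

    Otherwise, we show that the bases of the batch add up to at least $\beta$. Then the stock does not grow over the batch, and the claim follows by induction. Suppose that they add up to less than $\beta$. Let $S$ consist of the seed and the primed pools of the batch. Every other unloaded pool of the batch receives, and therefore sends, only packets smaller than $\sigma$. So Eqn \eqref{eqn:identity} applies to $S$.

    By Eqn \eqref{eqn:primed}, the primed pools satisfy $\sum\rho_i\leq\beta/2$ and $\sum c_i<2$. So the seed's $\rho_i$ and the packets of $\partial S$ add up to at least $\beta/2$, and each of them is smaller than $\sigma$. Therefore
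    \begin{equation*}
        \frac\beta4(m-1-3g)=\frac\beta4\log\frac\beta\sigma\leq U(S)<2+\beta.
    \end{equation*}
    As $2/\beta\leq m/8$, this gives $m<6g+10$, which contradicts $m\geq2^{g+4}$.

    \smallskip\noindent\textit{Step 5: the turnover.}
    The $\rho_i$ of all unloaded pools add up to $1$. Those of the unprimed pools are divided among the bases, their own closing transfers (at most $q\leq\beta$ in total) and the final stock (at most $2\beta$). In particular $\sum_ib_i\leq1$. By Eqn \eqref{eqn:primed}, the $\rho_i$ of the unprimed pools then add up to at least $1-4\beta$, and so $\sum_ib_i\geq1-7\beta$.

    Apply Eqns \eqref{eqn:unprimed}, \eqref{eqn:identity} and \eqref{eqn:gain} to the complete batches, and add the transfers that formed the seeds:
    \begin{align*}
        2V&\geq g+(1-4\beta)(m-2-g)+(1-7\beta)g\\
        &\geq m+g-2-4\beta m-3\beta g\geq m+\log m-137.
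    \end{align*}
    The last step uses $g>\log m-5$, $4\beta m<128$ and $3\beta g<2$.
\end{proof}

To reach all values of $N$, $M$ and $\kappa$, we run copies of one instance side by side.
\begin{lemma}[Replication lemma] \label{lemma:replication}
    Take an instance from Lemma \ref{lemma:realization} with at most $N_0$ pools and heterogeneity at most $\kappa$, whose schedule has turnover $V_0$. Alternatively, take the single pool $Q(x)=x$, with $N_0=1$ and $V_0=0$. If $t\geq0$ is an integer and $2^tMN_0\leq N$, then
    \begin{equation*}
        \mathcal{V}(N,M,\kappa)\geq\frac t2+V_0.
    \end{equation*}
\end{lemma}
\begin{proof}
    Take $K\coloneqq2^tM$ copies of the instance and the input $K$. Fill up to $N$ pools with copies of the root whose levels are shifted so high that they are never used.

    An empty root is strictly cheaper than every pool that is not an empty root. So the initialization gives $2^t$ to each of $M$ roots. While an empty root remains, a fullest root gives half of its allocation to one. This is legitimate because the two levels become equal. After these rounds every root holds $1$, and the amount $tK/2$ has been moved.

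    Each transfer of the schedule is then executed $K$ times in a row. Indeed, the $K$ copies of $D_k$ have the highest level and the $K$ copies of $R_k$ the lowest. A transfer between any two of them has size $\delta_k$ and leaves both levels strictly between these extremes. Rescaling the input to $1$ divides all amounts by $K$ and does not change the heterogeneity.
\end{proof}

\begin{theorem}[Worst-case turnover] \label{thm:main}
    Let $1\leq M\leq N$ and $\kappa\geq1$, and put
    \begin{equation*}
        G\coloneqq\frac12\log\frac NM+\frac12\log\left(6+\log\min\left\{\frac NM,\kappa\right\}\right).
    \end{equation*}
    Then
    \begin{equation*}
        G-71\leq\mathcal{V}(N,M,\kappa)\leq G+4.
    \end{equation*}
\end{theorem}
\begin{proof}
    Let $n\coloneqq\log\frac NM$. The initial excesses are at most $1/M=2^{n+1}s$. By Lemmas \ref{lemma:no-return} and \ref{lemma:tail},
    \begin{equation} \label{eqn:kappa-free}
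        V\leq\frac n2+\frac12\log(n+6)+3.
    \end{equation}
    By Lemmas \ref{lemma:no-return} and \ref{lemma:heterogeneity},
    \begin{equation*}
        V\leq\frac n2+\frac12\log(4\log\kappa+17)+3\leq\frac n2+\frac12\log(\log\kappa+6)+4.
    \end{equation*}
    Together these give the upper bound.

    For the lower bound, let $m\coloneqq\lfloor\min\{n,\frac16\log\kappa\}\rfloor$, so that
    \begin{equation*}
        G\leq\frac n2+\frac12\log(6m+12).
    \end{equation*}
    If $m<128$, apply Lemma \ref{lemma:replication} to the single pool with $t=\lfloor n\rfloor$. This gives $\mathcal{V}\geq\frac{n-1}2\geq G-6$.

    If $m\geq128$, Lemmas \ref{lemma:realization} and \ref{lemma:recycling} give an instance with at most $2^m$ pools and heterogeneity at most $2^{5m+1}\leq\kappa$. Apply Lemma \ref{lemma:replication} with $t=\lfloor n\rfloor-m$. Since $6m+12\leq8m$,
    \begin{equation*}
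        \mathcal{V}\geq\frac{n-1+\log m}2-69\geq G-71,
    \end{equation*}
    as claimed.
\end{proof}
\begin{remark}
    The upper bound uses only legitimacy and $\delta\leq x_D/2$, so it still holds if the trial amounts are rounded down. Eqn \eqref{eqn:kappa-free} needs only that the $E_i$ are differentiable and strictly concave. The lower bound holds for every way of breaking ties.
\end{remark}

\section{Comparison} \label{sec:comparison}
The halving rule may look like a cheap substitute for \textit{exact equalization}, which takes the largest legitimate amount. We show that the exact rule can move exponentially more, and that no legitimate rule is much worse than it.
\begin{theorem}[Exact equalization] \label{thm:exact}
    Let $M=1$.
    \begin{enumerate}[label=(\roman*)]
        \item For every integer $J\geq1$, there are $N=2J$ pools with $\kappa\leq8(J+1)^2$ on which exact equalization has $V\geq3N/8$, however ties are broken.
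        \item Every rule that chooses legitimate amounts has
        \begin{equation*}
            V\leq\min\left\{N,\ 3+\sqrt\kappa\log\left(N\sqrt\kappa\right)\right\}.
        \end{equation*}
    \end{enumerate}
\end{theorem}
\begin{proof}
    (i) Put $r\coloneqq\frac1{2J+2}$, $c_j\coloneqq1-jr$ and $h_j\coloneqq J+1-j$ for $0\leq j\leq J$. The level of a pool of \textit{type $j$} passes through
    \begin{equation*}
        (0,-h_j),\qquad(r/2,0),\qquad(r,h_j),\qquad(c_j,h_j+1).
    \end{equation*}
    As $\frac12\leq c_j-r\leq1$, the slopes lie in $[1,4(J+1)^2]$, and Eqn \eqref{eqn:interpolation} gives the bound on $\kappa$. Take one pool of each of the types $0$ and $1$, and two of every other type.

    The pool of type $0$ starts with the input and passes $c_1$ to the pool of type $1$. This gives the following state for $j=1$. A pool of type $j-1$ holds $r$ and a pool of type $j$ holds $c_j$, both at level $h_j+1$. The other pools of type at most $j$ are at level $0$, and the pools of higher type are empty.

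    If $j<J$, the next two rounds pair the two most expensive pools with the two pools of type $j+1$, in either order. The pool holding $r$ passes on $r/2$, and both partners end at level $0$. The pool holding $c_j$ passes on $c_{j+1}$, and both partners end at level $h_j=h_{j+1}+1$. This is the state for $j+1$. Hence $V\geq\sum_{j=1}^Jc_j=3J/4$.

    (ii) By Lemma \ref{lemma:no-return}, $V\leq1+\sum_ia_i=\sum_i(x_i^*+a_i)\leq N$. For the other bound, normalize the levels by $c=\lambda^*$ and let
    \begin{equation*}
        \Psi\coloneqq\sum_{i:\,y_i>0}y_i\log^+\frac{N^2y_iQ_i}\mu.
    \end{equation*}
    Initially $\Psi\leq\log(N^2\kappa)$, and crossing rounds do not increase $\Psi$.

    In a plain round, let the donor go from excess $y$ and level $p$ to excess $y'=y-\delta$ and level $p'$. Then $p\geq p'+\mu\delta$ and $0\leq p'\leq Ly'$. The receiver ends with an excess $v\leq\delta$ and a level at most $p'$, so again $\Psi$ does not increase. If $v>1/N$, then $p'\geq\mu v$, so $y'>0$ and $N^2\delta p'/\mu\geq1$. In this case $\Psi$ decreases by at least
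    \begin{align*}
        v\log\frac{yp}{\delta p'}&\geq v\log\left[\left(1+\frac{y'}\delta\right)\left(1+\frac\delta{\kappa y'}\right)\right]\\
        &\geq2v\log\left(1+\frac1{\sqrt\kappa}\right)\geq\frac{2v}{\sqrt\kappa}.
    \end{align*}
    So the values $v>1/N$ add up to at most $\sqrt\kappa\log(N\sqrt\kappa)$. Every positive peak other than that of the starting pool is the value $v$ of a separate round. The starting pool contributes at most $1$ to $\sum_ia_i$, and so do all the peaks of size at most $1/N$ together. The bound follows.
\end{proof}

Adding unused pools to (i) shows that the worst case of exact equalization is $\Omega(\min\{N,\sqrt\kappa\})$. Without a bound on $\kappa$, it is $\Theta(N)$. Table \ref{tab:comparison} evaluates our bounds on the pools of (i).
\begin{table}[htbp!]
    \centering
    \begin{tabular}{c| c| c}
        \hline
        $N$ & halving, at most & exact equalization, at least\\
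        \hline
        32   &  7.3 &  12\\
        128  &  8.4 &  48\\
        512  &  9.5 & 192\\
        2048 & 10.6 & 768\\
        \hline
    \end{tabular}
    \caption{Proved bounds on the turnover, from Eqn \eqref{eqn:kappa-free} and Theorem \ref{thm:exact}(i)}
    \label{tab:comparison}
\end{table}

\section{Discussion} \label{sec:discussion}
We determined the worst-case turnover of the one-hop transfer algorithm up to an additive constant. Its dependence on $\kappa$ is doubly logarithmic and stops growing at $\kappa=N/M$. The result also shows how to choose the initialization. Each doubling of $M$ lowers the leading term by one half, and with $M=N$ the turnover is below $4.3$ for all pools and all tolerances, by Eqn \eqref{eqn:kappa-free}.

For Uniswap v3 type AMMs, suppose that consecutive ticks of each pool are at least $d$ units of input apart. Then the transfers of a run with $T$ rounds cross at most $2V/d+2T$ ticks. This is not a full gas bound, because it omits the rejected trial amounts and any ticks that a stateless quoter reads again.

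Two questions remain. We have not optimized the constants in Theorem \ref{thm:main}, and with them the second term of the lower bound matters only for extremely large $N$, so the exact worst case for small $N$ is open. Also, identical constant-product pools attain the first term, whereas our proof of the second uses tailored liquidity profiles. We do not know whether constant-product pools alone can produce it.

\end{document}
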